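# The Price of Causality in the Quantitative Resilience of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantitative resilience $r_q$ of a linear system compares its nominal reach time with its reach time after some actuators turn hostile. The latter is defined through a controller that knows the future of the hostile input. We ask what $r_q$ guarantees to a causal controller. We consider systems with inputs in symmetric boxes that can nominally be steered to the origin from every state. Whatever the dimension and the drift, a slowdown of at most $K$ with foresight implies a slowdown of at most $K^{\log_3K+O(1)}$ without it. When the dimension is unrestricted, this loss is unavoidable, even for Hurwitz systems losing a single actuator. The best causal guarantee implied by $r_q\ge r$ is exactly $r^2(2-r)$ for $r\ge5-2\sqrt5$. For smaller $r$, the singular function of bold play determines it within a factor that is at most $7/5$ and tends to $1$ as $r\to0$. Controllers that cancel the hostile input instantaneously admit no dimension-free guarantee.

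## I. INTRODUCTION

An actuator that escapes control can push a system in any direction within its range, and it gives no notice of its next move. Suppose that a system is certified to be at most ten times slower after such a malfunction. Does the certificate hold for a controller that only observes the faulty actuator as time unfolds? If not, what does it still guarantee?

Quantitative resilience is the smallest ratio of the nominal reach time to the malfunctioning reach time. It was introduced for driftless systems in [3], extended to integrators in [4], and given an energy counterpart in [5]. Bouvier and Ornik [1], [2] defined it for general linear systems and estimated it by Lyapunov functions for fully actuated Hurwitz systems. Their controller is meant to measure only the past and present undesirable input. However, in their malfunctioning reach time the control is chosen after the entire undesirable signal. Following [6], they justify this order by the controller's ability to predict the worst input.

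In differential games, it is classical that such an open-loop maximin can differ from the closed-loop value. The latter is described by Pontryagin's alternating integral [7], by stable bridges [8], or by a stochastic maximin [9]. These constructions treat one game at a time. To our knowledge, no bound on causal performance in terms of quantitative resilience alone has been established or sought. Such a bound turns out to exist because quantitative resilience constrains all initial states, and hence all time scales, at once.

The causal controllers of [1], [2] come from Hájek's duality [10]. They cancel the undesirable input immediately and steer with the remaining authority. This approach is essentially Pontryagin's first direct method [7], which is known to be conservative.

We make two contributions. First, we determine the best causal guarantee implied by $r_q\ge r$, for symmetric box inputs, the origin as target and unrestricted dimension. Our answer is exact for $r\ge5-2\sqrt5$ and along a sequence tending to $0$. It is asymptotically exact as $r\to0$, and always within a factor $7/5$. For instance, a certified slowdown of $10$ guarantees a causal slowdown of at most $505$, and on some systems no causal controller achieves $500$. Second, we show that memory is indispensable: instantaneous cancellation can be arbitrarily slow on systems with $r_q$ arbitrarily close to $1$.

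We borrow three tools. One is the theorem of Dubins and Savage on bold play [11]. Another is the use of a random adjoint vector against causal controllers, as in [9]. The third is Howland's device for making a time-dependent system autonomous [12].

Section II formulates the problems. Section III characterizes $r_q$ and recalls bold play. Section IV constructs the controllers and the worst-case systems, then proves the main theorems. Section V gives numerical values and revisits the temperature control system of [1].

*Notation:* We write $a_+:=\max(a,0)$ and $1_I$ for the indicator function of $I$. The sign of a vector is taken componentwise, with $\operatorname{sign}(0)=1$. The vectors $e_i$ form the canonical basis and $\mathbf 1$ is their sum. In a binary word, $0^k$ and $1^k$ denote $k$ repeated digits. All signals are measurable.

## II. PROBLEM STATEMENT

Consider the system
$$\dot x=Ax+Bu+Cw,\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
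with $u(t)\in\mathcal U:=[-1,1]^m$ and $w(t)\in\mathcal W:=[-1,1]^p$. Other symmetric boxes are obtained by scaling the columns of $B$ and $C$. The nominal controller chooses both inputs. After the malfunction it chooses only $u$.

Let $T(x_0,u,w)\in[0,\infty]$ be the first time at which $x=0$. The nominal and malfunctioning reach times of [1] are
$$T_N^*(x_0):=\inf_{u,w}T(x_0,u,w),\qquad T_M^*(x_0):=\sup_w\inf_uT(x_0,u,w).$$
Throughout, we assume that $T_N^*(x_0)<\infty$ for every $x_0$. We impose no other condition on $A$, $B$ or $C$.

**Definition 1.** A *causal controller* is a map $\phi$ from signals $w$ to signals $u$ such that, for every $t$, if $w=w'$ almost everywhere on $[0,t]$, then $\phi(w)=\phi(w')$ almost everywhere on $[0,t]$. The *causal reach time* is
$$T_C^*(x_0):=\inf_\phi\sup_wT\big(x_0,\phi(w),w\big).$$

These are the usual nonanticipative strategies [13]. They include the controllers $Bu(t)=z(t)-Cw(t)$ used in [1], where $z$ is a signal with values in
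$$\mathcal Z:=\{z:z-Cw\in B\mathcal U\text{ for all }w\in\mathcal W\}.$$
Let $T_Z^*(x_0)$ be the minimal time to the origin for $\dot x=Ax+z$ with $z(t)\in\mathcal Z$, or $\infty$ if the origin cannot be reached. Define
$$r_q:=\inf_{x_0\ne0}\frac{T_N^*(x_0)}{T_M^*(x_0)},\qquad r_c:=\inf_{x_0\ne0}\frac{T_N^*(x_0)}{T_C^*(x_0)},\qquad r_z:=\inf_{x_0\ne0}\frac{T_N^*(x_0)}{T_Z^*(x_0)}.$$
Then $0\le r_z\le r_c\le r_q\le1$. We call $r_c$ the *causal resilience*.

**Problem 1.** For $r\in(0,1)$, evaluate $F(r):=\inf\{r_c:r_q\ge r\}$, where the infimum runs over systems (1) of all sizes $n,m,p$.

**Problem 2.** Decide whether $r_q\ge r$ also implies a positive lower bound on $r_z$ depending only on $r$.

Our worst cases will belong to the class $\mathcal S$ of systems with $p=1$, $A$ Hurwitz and $0\in\operatorname{int}(\mathcal Z)$. They therefore meet the hypotheses under which [1] estimates $r_q$.

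## III. PRELIMINARIES

Fix $r\in(0,1)$ and set
$$L:=\frac{1-r}{r},\qquad\kappa:=\frac{1-r}{1+r},\qquad\rho:=\frac{1+r}{3-r}.$$
Then $r<\rho<1$ and
$$\frac{1-\rho}{\rho}=2\kappa,\qquad\frac1\kappa-1=\frac2L.\tag{2}$$

The variable $y(t):=e^{-At}x(t)$ satisfies $\dot y=e^{-At}(Bu+Cw)$. For $\eta\in\mathbb R^n$, let
$$b(t,\eta):=\|B^\top e^{-A^\top t}\eta\|_1,\qquad c(t,\eta):=\|C^\top e^{-A^\top t}\eta\|_1.$$
Let $\mathcal B[s,t]$ be the set of vectors $\int_s^te^{-A\sigma}Bu(\sigma)\,d\sigma$ with $u(\cdot)\in\mathcal U$, and define $\mathcal C[s,t]$ likewise. These sets are symmetric, convex and compact, with support functions $\int_s^tb$ and $\int_s^tc$. In particular, for all $\eta$ and $t>0$, some $x_0\in\mathcal B[0,t]+\mathcal C[0,t]$ satisfies
$$T_N^*(x_0)\le t,\qquad\eta^\top x_0=\int_0^t(b+c)(\sigma,\eta)\,d\sigma.\tag{3}$$
Under the input $w_\eta(t):=\operatorname{sign}(C^\top e^{-A^\top t}\eta)$, every control yields
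$$\eta^\top\dot y(t)\ge-(b-c)(t,\eta).\tag{4}$$

**Definition 2.** A *window* is a triple of reals $(s,t,\tau)$ with $s<\tau$ and $t=(1-r)s+r\tau$. Equivalently, $\tau-t=L(t-s)>0$.

**Proposition 1.** We have $r_q\ge r$ if and only if, for every window and every $\eta$,
$$2\int_s^tc(\sigma,\eta)\,d\sigma\le\int_t^\tau(b-c)(\sigma,\eta)\,d\sigma.\tag{5}$$
In that case $C\mathcal W\subseteq\kappa B\mathcal U$, and $2\,\mathcal C[s,t]\subseteq\mathcal B[t,\tau]$ for every window.

*Proof.* Replacing $\eta$ by $e^{-A^\top s}\eta$ shifts time, so it suffices to consider $s=0$. Then (5) reads
$$\int_0^{r\tau}(b+c)\le\int_0^\tau(b-c).\tag{6}$$

Assume (6), take $x_0\neq0$ and let $\tau:=T_N^*(x_0)/r$. Then $\eta^\top x_0\le\int_0^{r\tau}(b+c)$ for all $\eta$. By (6), $x_0+\mathcal C[0,\tau]\subseteq\mathcal B[0,\tau]$. Hence $T_M^*(x_0)\le\tau$.

Conversely, assume $r_q\ge r$. Take $x_0$ as in (3) with $t=r\tau$, so that $T_M^*(x_0)\le\tau$. Applying $w_\eta$ and integrating (4) gives
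$$\int_0^{r\tau}(b+c)\le\max_{0\le T\le\tau}\int_0^T(b-c).$$
Divide by $\tau$ and let $\tau\to0$. We obtain $r(b+c)\le(b-c)_+$ at time $0$, and thus $c\le\kappa b$. Since $\eta$ is arbitrary, this holds at all times, and $C\mathcal W\subseteq\kappa B\mathcal U$. The maximum is therefore attained at $T=\tau$, which proves (6). The last inclusion follows from (5) and $c\ge0$. ∎

When $r_q\ge r$, we fix a Borel map $\psi:\mathcal W\to\mathcal U$ with $\kappa B\psi(w)=-Cw$, for instance the solution of least Euclidean norm.

Windows are also the bets of a classical gambling problem. Let $g_0(x):=rx$ and $g_1(x):=r+(1-r)x$. There is a unique continuous function $Q$ on $[0,1]$ with
$$Q(g_0(x))=\rho\,Q(x),\qquad Q(g_1(x))=\rho+(1-\rho)Q(x).\tag{7}$$
It is a strictly increasing singular bijection of $[0,1]$; see [14] and [11, Ch. 6].

**Theorem 1** (Dubins and Savage [11, Ch. 6]). For every window contained in $[0,1]$,
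$$Q(t)\le(1-\rho)Q(s)+\rho\,Q(\tau).\tag{8}$$

This is the optimality of bold play in a subfair primitive casino, also recalled in [15]. A gambler with fortune $1-t$ stakes $\tau-t$, and either gains $t-s$ with probability $1-\rho$ or loses the stake. The casino is subfair because $\rho>r$. Bold play always uses the largest window in $[0,1]$, and by (7) it reaches fortune $1$ with probability $1-Q(t)$. Inequality (8) says that no other first bet does better.

Define
$$\Phi(r):=Q^{-1}(r),\qquad\nu(r):=\frac{\ln r}{\ln\rho}>1,\qquad N:=\lceil\nu\rceil-1.$$
For a binary word $d=d_1\cdots d_J$, let $[d]:=g_{d_1}\circ\dots\circ g_{d_J}(0)$. Every $x\in[0,1)$ is uniquely of the form $g_{d_1}(x')$ with $x'\in[0,1)$, and iterating yields the *expansion* of $x$. It contains infinitely many zeros, since each digit $1$ divides $1-x$ by $1-r$.

As $\rho^{N+1}\le r<\rho^N$, we have
$$r^{N+1}\le\Phi(r)<r^N,\tag{9}$$
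so the expansion of $\Phi(r)$ starts with $0^N1$. Finally,
$$\rho^2-r=\frac{(1-r)(r^2-6r+1)}{(3-r)^2},\qquad\rho^2(2-\rho)-r=\frac{(1-r)^2(r^2-10r+5)}{(3-r)^3}.$$
Since $[011]=r^2(2-r)$ and $Q([011])=\rho^2(2-\rho)$, these identities give
$$N\ge2\iff r<3-2\sqrt2,\qquad r^2(2-r)\le\Phi(r)\iff r\ge5-2\sqrt5.\tag{10}$$

## IV. CAUSAL RESILIENCE

### A. Causal controllers

Proposition 1 offers two causal responses to the undesirable input. A fraction $\kappa$ of the authority cancels it immediately. Alternatively, its effect can accumulate during $[s,t]$ and be removed during $[t,\tau]$. We mix these responses over several windows.

**Proposition 2.** Let $r_q\ge r$ and $a\in(0,1)$. Take finitely many windows $(s_i,t_i,\tau_i)$ in $[0,1]$ with $t_i\ge a$, and weights $\mu_i\ge0$. Set
$$\pi:=\sum_i\mu_i1_{[s_i,t_i)},\qquad\theta:=\sum_i\mu_i1_{[t_i,\tau_i)}.$$
If $\pi\ge1$ on $[0,a)$ and $\theta+\kappa(1-2\pi)_+\le1$ on $[a,1)$, then $r_c\ge a$.

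*Proof.* Fix $x_0\ne0$ and choose the time unit so that $T_N^*(x_0)=a$. Let $(u^*,w^*)$ be a nominal time-optimal input. Define
$$\Delta:=w-w^*\ \text{ on }[0,a),\qquad\Delta:=\min(1,2\pi)\,w\ \text{ on }[a,1).$$
Since $\|\Delta\|_\infty\le2\pi$ at each time, we can write $\Delta=2\pi\tilde w$ with $\tilde w(\sigma)\in\mathcal W$, taking $\tilde w=0$ where $\pi=0$.

At time $t_i$, the controller knows $\tilde w$ on $[s_i,t_i]$. By Proposition 1, it can then select $v_i(\cdot)\in\mathcal U$ with
$$\int_{t_i}^{\tau_i}e^{-A\sigma}Bv_i\,d\sigma=-2\int_{s_i}^{t_i}e^{-A\sigma}C\tilde w\,d\sigma.$$
It applies $u^*$ on $[0,a)$, and on $[a,1)$ it applies
$$u:=\sum_i\mu_i1_{[t_i,\tau_i)}v_i+\kappa(1-2\pi)_+\,\psi(w).$$
This controller is causal, and $u\in\mathcal U$ by hypothesis. On $[a,1)$ we have $Bu+Cw=\sum_i\mu_i1_{[t_i,\tau_i)}Bv_i+C\Delta$. Since $(u^*,w^*)$ steers $x_0$ to the origin at time $a$,
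$$y(1)=\int_0^1e^{-A\sigma}C\Delta\,d\sigma-2\sum_i\mu_i\int_{s_i}^{t_i}e^{-A\sigma}C\tilde w\,d\sigma=0.$$
Thus $T_C^*(x_0)\le1$. ∎

Bold play supplies the windows and the weights.

**Proposition 3.** Let $r_q\ge r$, and let $d$ be a word with $[d]\le\Phi(r)$ of one of the following types:

1. $d=01$ or $d=011$;
2. $d=0101^k$ with $k\ge2$, and $r\le2/3$;
3. $N\ge2$, and $d$ starts with $0^N1$, ends with $1$ and has at most $2N-1$ zeros.

Then $r_c\ge[d]$.

*Proof.* Let $t_i:=[d_i\cdots d_J]$, $t_{J+1}:=0$ and $a:=t_1$. For $i\le J$, take the window $(0,t_i,t_{i+1})$ if $d_i=0$, and the window $(t_{i+1},t_i,1)$ if $d_i=1$.

We first check that $t_i\ge a$ for $i\le J$. If $d_i=1$, then $t_i\ge r>a$. In type 2, $t_2<[11]\le t_4$, so $t_3=rt_4>rt_2=a$. In type 3, $t_1<\dots<t_{N+1}$. For $i>N$ the suffix has at most $N-1$ zeros, so $t_i\ge r^N>a$.

Consider a random walk starting at $a$. Its $i$-th step goes from $t_i$ to $\tau_i$ with probability $\rho$, and to $s_i$ otherwise. The walk stops on reaching $0$ or $1$. If it has not stopped after step $i$, it is at $t_{i+1}$, and it stops by step $J$. By (7), the value of $Q$ along the walk is a martingale. Hence the walk ends at $1$ with probability $\alpha:=Q(a)\le r$.

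Let $\lambda_i$ be the probability that step $i$ takes place. The expected numbers of upward and downward crossings of a level $\sigma\in[0,1)$ are
$$n_\uparrow(\sigma)=\rho\sum_i\lambda_i1_{[t_i,\tau_i)}(\sigma),\qquad n_\downarrow(\sigma)=(1-\rho)\sum_i\lambda_i1_{[s_i,t_i)}(\sigma).$$
Choose $\mu_i:=(1-\rho)\lambda_i/(1-\alpha)$. By (2),
$$\pi=\frac{n_\downarrow}{1-\alpha},\qquad\theta=\frac{2\kappa\,n_\uparrow}{1-\alpha}.$$
On $[0,a)$, we have $n_\uparrow=0$ and $n_\downarrow=1-\alpha$, so $\pi=1$. On $[a,1)$, we have $n_\uparrow-n_\downarrow=\alpha$, so
$$\theta-2\kappa\pi=\frac{2\kappa\alpha}{1-\alpha}\le\frac{2\kappa}{L}=1-\kappa.\tag{11}$$
To apply Proposition 2, it remains to prove $\theta\le1$.

*Types 1 and 2.* Every window with $s_i>0$ has $t_i\ge t_2$. For $\sigma<t_2$, only windows with $s_i=0$ contribute to $\theta(\sigma)$, and their total weight is $\pi(0)=1$.

Now let $\sigma\ge t_2$. In type 1, $n_\downarrow(\sigma)=0$. In type 2, only the steps $i\ge4$ can cross $\sigma$ downward. At most one of them can do so, because $t_4>t_5>\cdots$. Thus $n_\downarrow(\sigma)\le\lambda_4=\rho^2(1-\rho)\le4/27$, while $1-\alpha\ge1/3$. In both types $\pi(\sigma)\le1/2$, and (11) gives $\theta(\sigma)\le1$.

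*Type 3.* An upward crossing requires the first step to go up, which has probability $\rho$. To cross $\sigma$ upward $k\ge2$ times, the walk must survive its $(k-1)$-th downward crossing. Surviving walks follow the single path $t_1,t_2,\dots$, so this event prescribes an initial segment of that path.

This segment contains at least $k-1$ downward steps. It also contains at least $k$ upward steps: $k-1$ of them cross $\sigma$, and one of the first two does not. Its probability is therefore at most $\rho^k(1-\rho)^{k-1}\le\rho\,4^{1-k}$. Summing over $k$ gives $n_\uparrow\le4\rho/3$. Since $r<1/3$ by (10),
$$\theta\le\frac43\cdot\frac{1-\rho}{1-r}=\frac{8}{3(3-r)}\le1.\qquad∎$$

### B. Worst-case systems

Inequality (5) involves one fixed vector $\eta$. Against a causal controller, the adversary can instead reveal $\eta$ gradually.

**Proposition 4.** Let $r_q\ge r$. Partition $[0,1)$ into consecutive intervals $I_j=[\sigma_j,\sigma_{j+1})$, $0\le j\le M$, with $I_0=[0,a)$. Let $\eta_0,\dots,\eta_M$ be a finitely valued martingale in $\mathbb R^n$ with $\eta_0$ deterministic. If
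$$2\int_0^ac(t,\eta_0)\,dt>\sum_{j=1}^M\mathbb E\int_{I_j}(b-c)(t,\eta_j)\,dt,\tag{12}$$
then $r_c\le a$.

*Proof.* Take $x_0$ as in (3) with $\eta=\eta_0$ and $t=a$. Since $b\ge c$, (12) gives $x_0\ne0$.

Suppose that a causal controller reaches the origin before time $1$ for every $w$. Switching to $u=\kappa\psi(w)$ upon arrival preserves causality and ensures $y(1)=0$ for every $w$.

Apply the random input equal to $w_{\eta_j}$ on $I_j$. By (3) and (4), $\eta_0^\top y(a)\ge2\int_0^ac(t,\eta_0)\,dt$. For $j\ge1$, causality makes $y(\sigma_j)$ a function of $\eta_0,\dots,\eta_{j-1}$. The martingale property and (4) then give
$$\mathbb E\big[\eta_j^\top y(\sigma_{j+1})\big]\ge\mathbb E\big[\eta_{j-1}^\top y(\sigma_j)\big]-\mathbb E\int_{I_j}(b-c)(t,\eta_j)\,dt.$$
Summing and using (12) yields $\mathbb E[\eta_M^\top y(1)]>0$, a contradiction. Hence $T_C^*(x_0)\ge1$. ∎

It is easier to satisfy (5) and (12) together with time-varying actuators.

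**Definition 3.** A *periodic model* consists of bounded, piecewise continuous, $P$-periodic functions $\hat B(t)\in\mathbb R^{k\times l}$ and $\hat C(t)\in\mathbb R^k$ such that
$$\hat b(t,f):=\|\hat B(t)^\top f\|_1,\qquad\hat c(t,f):=|\hat C(t)^\top f|$$
have three properties: $\hat c\le\hat b$; they satisfy (5) for every window and every $f\in\mathbb R^k$; and $\hat b(t,\cdot)$ is a norm for all $t$ in some open interval.

The next result is a finite-dimensional version of the lifting in [12], arranged so that a single actuator is lost.

**Proposition 5.** Given a periodic model, a finite set $\mathcal G\subset\mathbb R^k$ and $\delta>0$, there exist a system in $\mathcal S$ with $r_q\ge r$ and a linear map $\iota:\mathbb R^k\to\mathbb R^n$ such that, for all $f\in\mathcal G$,
$$\int_0^1\Big(|b(t,\iota f)-\hat b(t,f)|+|c(t,\iota f)-\hat c(t,f)|\Big)dt\le\delta.\tag{13}$$

*Proof.* Consider the $\mathbb R^k$-valued trigonometric polynomials of period $P$ and degree at most $D$. Identify this space with $\mathbb R^n$ through an $L^2$-orthonormal basis. Define $A_0$ by $A_0^\top\eta:=\eta'$. This matrix is skew-symmetric, and $e^{-A_0^\top t}\eta=\eta(\cdot-t)$.

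Define a column $C$ and a function $\mathcal N$ by
$$C^\top\eta:=\int_0^P\hat C(\sigma)^\top\eta(\sigma)\,d\sigma,\qquad\mathcal N(\eta):=\int_0^P\hat b\big(\sigma,\eta(\sigma)\big)\,d\sigma.$$
A trigonometric polynomial vanishing on an interval is zero, so $\mathcal N$ is a norm. By periodicity,
$$b_0(t,\eta):=\mathcal N(e^{-A_0^\top t}\eta)=\int_0^P\hat b\big(t+\sigma,\eta(\sigma)\big)\,d\sigma,$$
$$c_0(t,\eta):=|C^\top e^{-A_0^\top t}\eta|\le\int_0^P\hat c\big(t+\sigma,\eta(\sigma)\big)\,d\sigma.$$
Thus $c_0\le b_0$. Translates of windows are windows, so $(b_0,c_0)$ satisfies (5) by Fubini's theorem.

Let $K_D\ge0$ be the Fejér kernel with integral $1$ over a period, and set $(\iota f)(\sigma):=K_D(\sigma)f$. Then $b_0(\cdot,\iota f)$ is the Fejér mean of $\hat b(\cdot,f)$, and $c_0(\cdot,\iota f)$ is the absolute value of the Fejér mean of $\hat C^\top f$. Fejér means converge in $L^1$. We can therefore fix $D$ so that $(b_0,c_0)$ satisfies (13) with $\delta/2$.

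Each Riemann sum for $\mathcal N(\eta)$ is the $\ell_1$ norm of a linear function of $\eta$. These sums are uniformly Lipschitz in $\eta$, so they converge to $\mathcal N$ uniformly on the unit sphere. For every $\varepsilon>0$, rescaling one of them gives a matrix $B$ with
$$\mathcal N(\eta)\le\|B^\top\eta\|_1\le(1+\varepsilon)\mathcal N(\eta).$$
Set $A:=A_0-\varepsilon I$. Then $A$ is Hurwitz and $\operatorname{rank}(B)=n$, so $T_N^*$ is finite. Moreover,
$$c=e^{\varepsilon t}c_0,\qquad e^{\varepsilon t}b_0\le b\le(1+\varepsilon)e^{\varepsilon t}b_0,$$
and (13) holds for small $\varepsilon$. For every window,
$$\int_t^\tau(b-c)\ge e^{\varepsilon t}\int_t^\tau(b_0-c_0)\ge2e^{\varepsilon t}\int_s^tc_0\ge2\int_s^tc.$$
By Proposition 1, $r_q\ge r$ and $\mathcal Z\supseteq(1-\kappa)B\mathcal U$, which is a neighborhood of $0$. ∎

We now reduce the construction of worst cases to a scalar problem.

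**Definition 4.** For $a\in(0,1)$, an *$a$-profile* is a pair of continuous functions $\beta,\gamma:[0,1]\to[0,\infty)$ such that:

- **(P1)** $\gamma\le\kappa\beta$ on $[a,1]$;
- **(P2)** $2\int_s^t\gamma\le\int_t^\tau\beta$ for every window in $[0,1]$ with $t\ge a$;
- **(P3)** $2\int_0^a\gamma>\int_a^1(\beta-\gamma)$.

Condition (P2) is weaker than (5), because $\gamma$ is not subtracted on its right side. We make up the difference with strong actuators that can offset the undesirable input ahead of time, and that are useless to a controller unable to predict it.

**Proposition 6.** If an $a$-profile exists, then some system in $\mathcal S$ has $r_q\ge r$ and $r_c\le a$.

*Proof.* **Construction.** Let $\bar\gamma:=\max\gamma>0$, $H:=\bar\gamma(3+6/L)$ and $P:=2+1/L$. Make the following choices in order:

- $\varepsilon>0$ such that (P3) holds with $\beta+\varepsilon$ in place of $\beta$;
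- $h_0>0$ such that $\gamma$ varies by at most $L\varepsilon/2$ on subintervals of length at most $h_0/(1-r)$;
- a partition of $[a,1)$ into intervals $I_1,\dots,I_M$ of equal length $h\le\varepsilon h_0/(2\bar\gamma)$.

Set $I_0:=[0,a)$.

Identify $\mathbb R^k$, $k=2^M$, with the real functions $f(\omega)$ on $\{-1,1\}^M$. Let $f_j$ be the average of $f$ over the coordinates $\omega_{j+1},\dots,\omega_M$. With $\omega_0:=1$, define
$$\|f\|:=2^{-M}\sum_\omega|f(\omega)|,\qquad\ell_j(f):=2^{-M}\sum_\omega\omega_jf(\omega).$$
Averaging contracts this norm. Also $\ell_j(f)=\ell_j(f_j)$ and $\ell_j(f_{j-1})=0$. Therefore
$$|\ell_i(f)|\le\|f_i\|\le\|f_j\|\le\|f\|\quad(i\le j),\qquad|\ell_j(f)|\le\|f-f_{j-1}\|\quad(j\ge1).\tag{14}$$
Define $\hat b$ and $\hat c$ on $[0,P)$ as follows, and extend them periodically.

| Time $t$ | $\hat b(t,f)$ | $\hat c(t,f)$ |
|---|---|---|
| $I_0$ | $H\Vert f\Vert$ | $\gamma(t)\lvert\ell_0(f)\rvert$ |
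| $I_j$, $j\ge1$ | $(\beta(t)+\varepsilon)\Vert f_j\Vert+H\Vert f-f_j\Vert$ | $\gamma(t)\lvert\ell_j(f)\rvert$ |
| $[1,P)$ | $H\Vert f\Vert$ | $0$ |

These functions have the form required by Definition 3, and $\hat c\le\hat b$ by (P1) and (14). It remains to check (5).

**Reduction to $a\le t<\tau\le1$.** Call the periodic translates of $[a,1)$ *weak intervals*. Outside them, $\hat b-\hat c\ge(H-\bar\gamma)\|f\|$. Everywhere, $\hat c\le\bar\gamma\|f\|$.

Weak intervals are shorter than $1$, and the gaps between them are longer than $1$. If $(t,\tau)$ meets none or at least two of them, then at least a third of it lies outside them. In that case (5) follows from $H-\bar\gamma\ge6\bar\gamma/L$.

Otherwise, we may assume that $(t,\tau)$ meets only $[a,1)$. Let $(s',t',\tau')$ be the window with $t'=\max(t,a)$ and $\tau'=\min(\tau,1)$, and let $\zeta:=(t'-t)+(\tau-\tau')$. Then $0\le s'-s\le(1+1/L)\zeta$. Passing from $(s',t',\tau')$ to $(s,t,\tau)$ increases the left side of (5) by at most $2\bar\gamma(1+1/L)\zeta\|f\|$. It increases the right side by at least $(H-\bar\gamma)\zeta\|f\|$, which is no smaller.

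We may thus assume $a\le t<\tau\le1$, with $t\in I_j$. Then $s>-1/L$, and $\hat c$ vanishes on $[-1/L,0)$. By (14),
$$2\int_s^t\hat c\le2\|f_j\|\int_{s_+}^t\gamma.\tag{15}$$

**Short windows.** Suppose $\tau-t\le h_0$. On $[t,\tau)$, we use (14), then (P1) and (2), then the choice of $h_0$:
$$\hat b-\hat c\ge(\beta+\varepsilon-\gamma)\|f_j\|\ge\Big(\frac{2\gamma}{L}+\varepsilon\Big)\|f_j\|\ge\frac2L\|f_j\|\max_{[s_+,t]}\gamma.$$
Integrating over $[t,\tau]$ and using (15) proves (5).

**Long windows.** Suppose $\tau-t>h_0$. On $I_i\cap[t,\tau)$, (14) gives
$$\hat b-\hat c\ge(\beta+\varepsilon)\|f_j\|+H\|f-f_i\|-\begin{cases}\bar\gamma\|f_j\|,&i\in\{j,j+1\},\\ \bar\gamma\|f-f_{i-1}\|,&i\ge j+2.\end{cases}$$
The first case uses $(\beta+\varepsilon-\gamma)\|f_i\|\ge(\beta+\varepsilon-\gamma)\|f_j\|$.

If $i\ge j+2$ and $I_i$ meets $[t,\tau)$, then $I_{i-1}\subseteq[t,\tau)$. The term $H\|f-f_{i-1}\|$ on $I_{i-1}$ then compensates the negative term on $I_i$. Hence
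$$\int_t^\tau(\hat b-\hat c)\ge\|f_j\|\Big(\int_t^\tau\beta+\varepsilon h_0-2\bar\gamma h\Big)\ge\|f_j\|\int_t^\tau\beta.$$
If $s\ge0$, apply (P2) to $(s,t,\tau)$. If $s<0$, apply it to $(0,t,t/r)$, noting that $t/r<\tau$. Together with (15), this proves (5). We have a periodic model.

**The martingale.** Let $X_1,\dots,X_M$ be independent uniform signs, and define
$$\xi_j(\omega):=\prod_{i=1}^j(1+X_i\omega_i),\qquad\xi_0:=1.$$
This is a martingale. Each $\xi_j$ depends only on $\omega_1,\dots,\omega_j$, and $\|\xi_j\|=|\ell_j(\xi_j)|=1$. Thus $\hat c(t,\xi_0)=\gamma(t)$ on $I_0$, and
$$(\hat b-\hat c)(t,\xi_j)=\beta(t)+\varepsilon-\gamma(t)\quad\text{on }I_j,\ j\ge1.$$
By the choice of $\varepsilon$, the strict inequality (12) holds for $\hat b$, $\hat c$ and $(\xi_j)$.

Apply Proposition 5 to the finitely many values of this martingale. For small $\delta$, the martingale $\eta_j:=\iota\xi_j$ satisfies (12) in the resulting system. Proposition 4 gives $r_c\le a$. ∎

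### C. Bounding causal resilience

We can now answer Problem 1.

**Theorem 2.** Let $r\in(0,1)$ and $G(r):=\min\{\Phi(r),\,r^2(2-r)\}$. Then
$$\tfrac57\,G(r)\le F(r)\le G(r),\qquad r^{\lceil\nu(r)\rceil}\le F(r)\le r^{\nu(r)}.\tag{16}$$
Moreover,
$$F(r)=r^2(2-r)\qquad\text{if }r\ge5-2\sqrt5,\tag{17}$$
$$\big(1-r^{\lceil\nu(r)\rceil-2}\big)\Phi(r)\le F(r)\le\Phi(r)\qquad\text{if }r<3-2\sqrt2.\tag{18}$$
All these statements remain true if the infimum defining $F$ is restricted to $\mathcal S$.

*Proof.* **Lower bounds.** We apply Proposition 3. By (9), the word $0^N1$ gives $F\ge r^{N+1}=r^{\lceil\nu\rceil}$. We then distinguish three ranges using (10).

If $r\ge5-2\sqrt5$, the word $011$ gives $F\ge r^2(2-r)=G$.

If $3-2\sqrt2\le r<5-2\sqrt5$, then $[01]\le\Phi<[011]$. The expansion of $\Phi$ therefore starts with $0101^k0$ for some $k\ge0$. When $k\le1$,
$$\Phi<[01011]=r^2\big(1+r(1-r)(2-r)\big)\le\tfrac75r^2\le\tfrac75F,$$
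since $r(1-r)(2-r)\le2/(3\sqrt3)<2/5$. When $k\ge2$, we use $d=0101^k$, for which
$$0\le\Phi-[d]\le r^3(1-r)^{k+1}\le\Phi/4.$$

If $r<3-2\sqrt2$, then $N\ge2$. Keep the digits of $\Phi$ that precede its $2N$-th zero, and delete any trailing zeros. The resulting word $d$ has type 3, and by (9),
$$0\le\Phi-[d]\le r^{2N}\le r^{N-1}\Phi.$$
This proves the lower bound in (18), and also $F\ge\frac57\Phi$.

**Upper bounds $\Phi$ and $r^\nu$.** Let $\Gamma$ be a continuous increasing bijection of $[0,1]$ satisfying (8) in place of $Q$. We claim that an $a$-profile exists whenever $a<1$ and $\Gamma(a)>r$. For $\delta\in(0,1)$, set
$$\Gamma_\delta(x):=\frac1\delta\int_0^\delta\Gamma\big((1-\delta)x+z\big)\,dz.$$
This function is increasing and continuously differentiable. It satisfies (8), because increasing affine maps preserve windows.

Take $\gamma:=\Gamma_\delta'$ and $\beta:=\gamma/\kappa$. Then (P1) holds, and (P2) is (8) rewritten with (2). As $\delta\to0$, the two sides of (P3) tend to $2\Gamma(a)$ and $\frac2L(1-\Gamma(a))$. The first limit is larger because $\Gamma(a)>r$. This proves the claim, and Proposition 6 gives $F\le\Gamma^{-1}(r)$.

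By Theorem 1, we may take $\Gamma=Q$, which yields $F\le\Phi$.

We may also take $\Gamma(x)=x^{1/\nu}$. Indeed, for fixed $t$, the function
$$h\mapsto(1-\rho)(t-h)^{1/\nu}+\rho\,(t+Lh)^{1/\nu}$$
is concave on $[0,t]$. It equals $t^{1/\nu}$ at both ends, since $r^{1/\nu}=\rho$. Thus (8) holds, and $F\le r^\nu$.

**Upper bound $r^2(2-r)$.** Let $r^2(2-r)<a<r$. Choose $\delta\in(0,a)$ with $r(2-r)+4\delta<(a-\delta)/r$. Let $\beta\ge0$ be continuous, have integral $2$, and be positive exactly on $\big(r+\delta,(a-\delta)/r\big)$. Its minimum $\beta_0$ on $[r+2\delta,\,r(2-r)+4\delta]$ is positive.

Let $\gamma:=\gamma_0+\varepsilon\gamma_1$, where $\gamma_0$ and $\gamma_1$ are continuous probability densities supported in $[0,\delta]$ and $[r+2\delta,r+3\delta]$ respectively. Condition (P1) holds for small $\varepsilon>0$, and (P3) reads $2>2-\varepsilon$.

For (P2), take a window in $[0,1]$ with $t\ge a$. If $s\le\delta$, then $t\le r+\delta$ and $\tau\ge(a-\delta)/r$, so
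$$2\int_s^t\gamma\le2=\int_t^\tau\beta.$$
If $s>\delta$ and $\int_s^t\gamma>0$, then $s\le r+3\delta$ and $r+2\delta\le t\le r(2-r)+3\delta$. Consequently,
$$\int_t^\tau\beta\ge\beta_0\min(\delta,\tau-t)\ge\beta_0\delta(\tau-t),\qquad2\int_s^t\gamma\le\frac{2\varepsilon\max\gamma_1}{L}(\tau-t).$$
A single small $\varepsilon$ therefore works for all windows. Proposition 6 gives $F\le a$, and we let $a$ decrease to $r^2(2-r)$.

The lower bounds hold for every system, and the upper bounds were obtained within $\mathcal S$. ∎

**Corollary 1.** A system has $r_c>0$ if and only if $r_q>0$. As $r\to0$,
$$F(r)\sim\Phi(r)\qquad\text{and}\qquad F(r)=r^{\log_3(1/r)+O(1)}.$$
In particular, no inequality $r_c\ge\varepsilon\,r_q^{\,k}$ with fixed $\varepsilon,k>0$ holds on all of $\mathcal S$. Furthermore, $F(r)=r^{\nu(r)}$ along a sequence tending to $0$.

*Proof.* Since $\ln(1/\rho)=\ln3+O(r)$, we have $\nu(r)=\log_3(1/r)+o(1)$. The continuous function $\nu$ therefore takes every large integer value. All claims now follow from (16) and (18). ∎

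The controllers of Proposition 2 remember past undesirable inputs. This feature cannot be removed, so the answer to Problem 2 is negative.

**Theorem 3.** For all $r,a\in(0,1)$, some system in $\mathcal S$ has $r_q\ge r$ and $r_z\le a$.

*Proof.* For $f=(f^1,f^2)\in\mathbb R^2$, define with period $1$
$$\hat c(t,f):=\kappa|f^1-f^2|,\qquad\hat b(t,f):=\begin{cases}|f^1|+|f^2|,&t\in[0,a),\\ |f^1-f^2|,&t\in[a,1).\end{cases}$$
Here $\hat c$ does not depend on time, and $\hat b-\hat c\ge2\hat c/L$ by (2). Hence (5) holds and this is a periodic model.

Apply Proposition 5 with $\mathcal G=\{e_1,e_2,e_1+e_2\}$ and $\delta<\kappa a/2$. Let $\eta_i:=\iota e_i$ and $\eta:=\eta_1+\eta_2$. By (3), some $x_0$ satisfies $T_N^*(x_0)\le a$ and $\eta^\top x_0\ge2a-\delta$.

Every $z\in\mathcal Z$ satisfies $|v^\top e^{-At}z|\le(b-c)(t,v)$ for all $v$. Use this with $v=\eta_1$ and $v=\eta_2$ on $[0,a)$, and with $v=\eta$ on $[a,1)$. For every signal $z(\cdot)\in\mathcal Z$,
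$$\int_0^1|\eta^\top e^{-At}z(t)|\,dt\le2(1-\kappa)a+3\delta<\eta^\top x_0.$$
Thus $T_Z^*(x_0)\ge1$. ∎

**Remark 1.** Theorems 2 and 3 give systems with $r_c$ arbitrarily close to $1$ and $r_z$ arbitrarily close to $0$. Hájek's duality, quoted as Theorem 1 in [1], must therefore be understood for stroboscopic controllers, which depend only on $t$ and $w(t)$. Its necessity part does not extend to controllers with memory. Its sufficiency part, and the upper bound on $T_M^*$ derived from it in [1], are unaffected.

## V. NUMERICAL RESULTS

By (7), the digits of $\Phi(r)$ are obtained by expanding the number $r$ with the maps $x\mapsto\rho x$ and $x\mapsto\rho+(1-\rho)x$. For $r=1/10$, we have $\rho=11/29$, and the digits begin with $0011010110110$. Proposition 3 with $d=001101$ gives a controller with six windows that guarantees $r_c\ge0.001981$. The remaining digits give $F(1/10)<0.001997$. Table I lists further values.

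**Table I.** Worst causal slowdown compatible with a given slowdown under foresight.

| Slowdown $1/r$ | Word $d$ | Worst causal slowdown $1/F(r)$ |
|---|---|---|
| $3/2$ | $011$ | exactly $27/16$ |
| $2$ | $010111$ | between $2.73$ and $2.79$ |
| $3+2\sqrt2\approx5.83$ | $01$ | exactly $17+12\sqrt2\approx33.97$ |
| $10$ | $001101$ | between $500$ and $505$ |
| $100$ | $0000111011$ | between $3.34\times10^9$ and $3.35\times10^9$ |

A particular system may lose nothing to causality. Consider the three-room temperature model of [1] after the loss of the door and window of room 1. Up to a common factor,
$$C=300\,e_1,\qquad B\mathcal U=[-200,200]\times[-500,500]^2+[-350,350]\,\mathbf 1.$$
Testing the inclusion $C\mathcal W\subseteq\kappa B\mathcal U$ of Proposition 1 against $e_1$ gives $\kappa\ge6/11$. Hence $r_q\le5/17$.

Now take $\kappa=6/11$. The matrix $A$ has nonnegative off-diagonal entries and nonpositive column sums, so $e^{At}$ does not increase the $\ell_1$ norm for $t\ge0$. Since $B\mathcal U$ contains $\pm550\,e_i$ for each $i$, we have $e^{At}C\mathcal W\subseteq\kappa B\mathcal U$ for all $t\ge0$.

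Apply the nominal control $u^*$ until $T:=T_N^*(x_0)$. Then $y(T)\in2\,\mathcal C[0,T]$, so $e^{At}y(T)\in2\kappa T\,B\mathcal U$ for $t\ge T$. The causal control defined for $t\ge T$ by
$$Bu(t)=-Cw(t)-\frac{1-\kappa}{2\kappa T}\,e^{At}y(T)$$
is admissible, and it reaches the origin by time $T(1+\kappa)/(1-\kappa)=17T/5$. Therefore $r_c=r_q=5/17\approx0.294$, compared with the lower estimate $0.097$ reported in [1].

## VI. CONCLUSION

For nominally stabilizable linear systems with symmetric box inputs and the origin as target, quantitative resilience provides a causal guarantee independent of the dimension and the drift. When $r_q\ge5-2\sqrt5$, causality costs at most a fraction $(1-r_q)^2$ of the resilience. When $r_q$ is small, the worst loss is quasi-polynomial and is governed by bold play. Controllers that cancel the undesirable input instantaneously enjoy no such guarantee.

We have not determined $F(r)$ exactly for every $r<5-2\sqrt5$. Our worst-case systems also use many states and many healthy actuators, and we have not tried to minimize their number. Asymmetric input sets and targets other than the origin remain to be studied.

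## REFERENCES

[1] J.-B. Bouvier and M. Ornik, "Quantitative resilience of linear systems," arXiv:2201.12278, 2022.

[2] J.-B. Bouvier and M. Ornik, "Resilience of linear systems to partial loss of control authority," *Automatica*, 2023. arXiv:2209.08034.

[3] J.-B. Bouvier, K. Xu, and M. Ornik, "Quantitative resilience of linear driftless systems," arXiv:2101.12063, 2021.

[4] J.-B. Bouvier, K. Xu, and M. Ornik, "Quantitative resilience of generalized integrators," arXiv:2111.04163, 2021.

[5] R. Padmanabhan and M. Ornik, "Energetic resilience of linear driftless systems," arXiv:2410.00323, 2024.

[6] Y. Sakawa, "Solution of linear pursuit-evasion games," *SIAM Journal on Control*, vol. 8, 1970.

[7] L. S. Pontryagin, "Linear differential games I, II," *Soviet Mathematics Doklady*, vol. 8, 1967.

[8] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

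[9] N. N. Krasovskii and V. E. Tret'yakov, "Stochastic program synthesis for a positional differential game," *Doklady Akademii Nauk SSSR*, vol. 259, no. 1, pp. 24–27, 1981.

[10] O. Hájek, "Duality for differential games and optimal control," *Mathematical Systems Theory*, vol. 8, 1974.

[11] L. E. Dubins and L. J. Savage, *How to Gamble If You Must: Inequalities for Stochastic Processes*. McGraw-Hill, 1965.

[12] J. S. Howland, "Stationary scattering theory for time-dependent Hamiltonians," *Mathematische Annalen*, vol. 207, 1974.

[13] R. J. Elliott and N. J. Kalton, "The existence of value in differential games," *Memoirs of the American Mathematical Society*, no. 126, 1972.

[14] G. de Rham, "Sur quelques courbes définies par des équations fonctionnelles," *Rendiconti del Seminario Matematico dell'Università e del Politecnico di Torino*, vol. 16, 1957.

[15] R. W. Chen, L. A. Shepp, Y.-C. Yao, and C.-H. Zhang, "On optimality of bold play for primitive casinos in the presence of inflation," *Journal of Applied Probability*, vol. 42, no. 1, pp. 121–137, 2005.
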